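\documentclass[oneside,reqno]{amsart}
\usepackage{amsthm,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{algorithm}[thm]{Algorithm}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[Finite convergence of the extended ART]{Intersections of hyperslabs: A short proof of finite convergence of the extended ART}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2010]{90C25, 90C20, 47J25, 52A20}
\keywords{feasibility problems, algebraic reconstruction technique, active set methods, finite convergence}

\begin{abstract}
Pang extended the Algebraic Reconstruction Technique (ART) by active set quadratic programming steps, and stated that the extension finds a point in an intersection of hyperslabs in finitely many iterations if the intersection has nonempty interior. We give a short, self-contained proof of finite convergence, in which the limit of the iterates never has to be shown feasible. We also correct the statement. Read literally, it is false: one optional move, which we call a stall, can be repeated forever on four hyperslabs in $\mathbb{R}^3$. Our proof covers every run with finitely many stalls, and hence every run for which the conclusion is true. This includes all runs that use Pang's preferred steps, and all runs whatsoever after a small change to the extrapolation rule.
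\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $A\in\mathbb{R}^{m\times n}$ have nonzero rows $a_1^T,\dots,a_m^T$, and let $-\infty\le L_j<U_j\le\infty$. We consider the \emph{Set Intersection Problem} (SIP) for hyperslabs:
\begin{equation}\label{eq:SIP}
\text{(SIP):}\quad\text{Find }x\in S:=\bigcap_{j=1}^mS_j,\text{ where }S_j:=\{x:L_j\le a_j^Tx\le U_j\}.
\end{equation}
We assume throughout that $S\ne\emptyset$.

Projecting onto one violated constraint at a time generally solves \eqref{eq:SIP} only in the limit. Motzkin and Schoenberg \cite{MS54} discovered that reflecting instead gives a finite method when $S$ has nonempty interior. For later results on reflections in finitely many hyperplanes, see \cite[Theorem 2.1]{ABD18} and \cite{ELP23}.

\subsection{Finite convergence of the ART}

Herman's ART3 \cite{Her75} reflects a point that is near a violated hyperslab, and sends a distant point to the midplane of the hyperslab. It converges finitely if $S$ has nonempty interior. A noncyclic version is given in \cite{HC08}.

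Pang \cite[Algorithm 6.4]{Pan13} combined ART3 with the dual active set method of Goldfarb and Idnani (GI) \cite{GI83}, so that one move can take several constraints into account. This \emph{extended ART} offers a choice among three kinds of steps, and marks one option as preferred whenever there is a choice. Theorem 6.6 of \cite{Pan13} asserts that it too converges finitely if $S$ has nonempty interior.

The argument there invokes the termination theorem of \cite{GI83} and a convergence theorem for Fej\'er monotone sequences. It then asserts that the limit is feasible, separates interior limits from boundary limits, and studies the tight constraints in a neighborhood of the limit to conclude that all late moves are reflections.

\subsection{Contributions of this paper}

Our main result, Theorem \ref{thm:main}, is proved from the step lengths alone. One identity shows that they are summable. Each violation is at most the sum of two consecutive step lengths, which forces the late moves to be reflections in finitely many affine subspaces. Such reflections cannot converge without stopping. The proof quotes no outside theorem. It does without the feasibility of the limit, the interior/boundary distinction and the neighborhood analysis. It also avoids the compactness argument and the induction on constraints used for ordinary reflections in \cite{ABD18}.

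We do not prove \cite[Theorem 6.6]{Pan13} for every permitted sequence of choices, because that statement is false (Section \ref{sec:example}). The extrapolation factor can be zero, and then an intended reflection is only a projection. Theorem \ref{thm:main} assumes that such \emph{stalls} occur finitely often, a condition that is also necessary. Corollary \ref{cor:main} gives the original statement, with no added hypothesis on the data, for the preferred steps, and for arbitrary choices under a repaired extrapolation rule.

The plan of first proving convergence and then noting that reflections preserve the distance to the limit is due to \cite{MS54}, and is also followed in \cite{Pan13}. Bounding the length of a sequence by means of an interior ball is a classical device; see \cite{Rai69} and \cite[Proposition 5.10]{BC11}. Passing to the limit in a constraint that is used infinitely often appears in \cite{ABD18}, and counting working sets is the termination argument of \cite{GI83}. What we add is the shortcut through \eqref{eq:violation}, the exact hypothesis, and the counterexample.

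\subsection{Notation}

We list the halfspaces that define the sets $S_j$ as $\{x:c_i^Tx\ge b_i\}$, so each $c_i$ is some $\pm a_j$. Halfspace $i$ is \emph{tight} at $x$ if $c_i^Tx=b_i$. The \emph{width} of $S_j$ is $w_j:=(U_j-L_j)/\|a_j\|\in(0,\infty]$, and we fix a real number $w$ with $0<w\le\min_jw_j$. The projection onto a closed convex set $C$ is $P_C$.

\section{Preliminaries: The inner GI step}

This section describes the subroutine of \cite{GI83} used by the extended ART. The material is standard, and we omit the QR factorizations, which do not affect the iterates.

\begin{defn}\label{def:state}
(State) A \emph{state} consists of points $x_\circ$ and $x_\times$, a \emph{working set} $W$ of halfspaces that are tight at $x_\times$ and have linearly independent normals, and multipliers $u_i\ge0$ such that
\[
d:=x_\times-x_\circ=\sum_{i\in W}u_ic_i.
\]
Its \emph{flat} is $F:=\{x:c_i^Tx=b_i\text{ for all }i\in W\}$.
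\end{defn}

There are only finitely many flats. The vector $d$ is orthogonal to $F$, and $d^T(s-x_\times)=\sum_{i\in W}u_i(c_i^Ts-b_i)$. Hence
\begin{equation}\label{eq:state}
x_\times=P_F(x_\circ)\qquad\text{and}\qquad d^T(s-x_\times)\ge0\quad\text{for all }s\in S.
\end{equation}

\begin{algorithm}\label{alg:GI}
\cite{GI83} (Inner GI step) The input is a state and a halfspace $p$ violated by $x_\times$. Set $u_p=0$.
\begin{enumerate}
\item[(a)] Write $c_p=z+\sum_{i\in W}r_ic_i$, where $z\perp c_i$ for all $i\in W$.
\item[(b)] Replace $x_\times$, $u_p$ and $u_i$ ($i\in W$) by $x_\times+\sigma z$, $u_p+\sigma$ and $u_i-\sigma r_i$. Here $\sigma\ge0$ is the least value that makes $p$ tight or makes $u_l=0$ for some $l\in W$ with $r_l>0$.
\item[(c)] If $p$ is tight, add it to $W$ and stop. Otherwise remove such an $l$ from $W$ and return to (a).
\end{enumerate}
\end{algorithm}

This is \cite[Algorithm 2.3]{Pan13}. When $u=0$, all removals take place with $\sigma=0$, and we obtain the degenerate inner GI step \cite[Algorithm 3.6]{Pan13}.

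\begin{prop}\label{prop:GI}
\cite{GI83} (Output of the inner GI step) Algorithm \ref{alg:GI} ends in a state with the same $x_\circ$, with $p$ tight at $x_\times$, and with a strictly larger $\|d\|$.
\end{prop}

\begin{proof}
The value $\sigma$ exists unless $z=0$ and $r\le0$. In that case any $s\in S$ would satisfy $c_p^Ts\le c_p^Tx_\times<b_p$, which is impossible. Each pass stops or shrinks $W$, so the algorithm ends. Each pass preserves the tightness of $W$, the signs $u_i\ge0$, and the equation $d=u_pc_p+\sum_{i\in W}u_ic_i$. Thus $d^Tz=u_p\|z\|^2\ge0$, and $\|d\|$ increases whenever $\sigma z\ne0$. The last pass has $\sigma z\ne0$, which also shows that the normals remain independent.
\end{proof}

\section{The extended ART}

Each state determines a third point $x_+$, as in \cite[Remark 6.3]{Pan13}. Let $J$ index the hyperslabs active at $x_\times$, and set
\begin{gather}
t:=\sup\{t'\ge0:x_\times+t'd\in S_j\text{ for all }j\in J\},\label{eq:t}\\
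\bar t:=\min\{t/2,1\},\qquad x_+:=x_\times+\bar td.\label{eq:plus}
\end{gather}
``Active'' may refer to all hyperslabs whose boundary contains $x_\times$, or only to those represented in $W$. Our theorem and our example hold under both readings.

To \emph{restart at} a point $v$ means to set $x_\circ=x_\times=v$ and $u=0$, keeping in $W$ any subset of its members that are tight at $v$.

\begin{algorithm}\label{alg:ART}
\cite{Pan13} (Extended ART) Begin with $x_\circ=x_\times=x_+=x^0$ and $W=\emptyset$. Visit the rows $j$ cyclically, one per iteration, and perform a step allowed by the following table. A star marks a preferred option.
\begin{center}
\smallskip
\begin{tabular}{|c|l|l|l|}
\hline
Case & Position of $x_+$ & Position of $x_\times$ & Step\\
\hline
1 & $x_+\in S_j$ & any & none\\
2 & $0<\dist(x_+,S_j)\le w_j/2$ & $x_\times\notin S_j$ & $(P_\circ)^*$, $(P_+)$\\
3 & $0<\dist(x_+,S_j)\le w_j/2$ & $x_\times\in S_j$ & $(P_+)$\\
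4 & $\dist(x_+,S_j)>w_j/2$ & $x_\times\notin S_j$ & $(P_\circ)$, $(P_\times)^*$, $(P_+)$\\
5 & $\dist(x_+,S_j)>w_j/2$ & $x_\times\in S_j$ & $(P_\times)^*$, $(P_+)$\\
\hline
\end{tabular}
\smallskip
\end{center}
Step $(P_\circ)$ begins from the current state, step $(P_\times)$ restarts at $x_\times$, and step $(P_+)$ restarts at $x_+$. Each then applies Algorithm \ref{alg:GI} to the halfspace of $S_j$ violated by the resulting $x_\times$, if there is one. Finitely many further inner GI steps may follow. Finally $x_+$ is recomputed by \eqref{eq:t} and \eqref{eq:plus}.
\end{algorithm}

For $(P_\times)$ in Case 5, the description in \cite{Pan13} refers to a constraint violated by $x_\times$, although $x_\times\in S_j$. Our formulation allows any violated constraint, or none, to be used there.

\begin{prop}\label{prop:facts}
(Properties of the steps)
\begin{enumerate}
\item Step $(P_\circ)$ fixes $x_\circ$ and strictly increases $\|d\|$.
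\item After any step at row $j$, we have $\dist(x_\circ,S_j)\le\|d\|$.
\item If $\|d\|\le w/2$, then $\bar t\in\{0,1\}$.
\end{enumerate}
\end{prop}

\begin{proof}
Part (1) follows from Proposition \ref{prop:GI}. So does (2), since $x_\times\in S_j$ at some moment of the step after any restart, and $\|d\|$ can only grow afterwards. For (3), a ray from a boundary point of $S_j$ either leaves $S_j$ at once or stays in it for a length of at least $w$. So $t=0$ or $t\ge2$. (If $d=0$, then $t=\infty$.)
\end{proof}

\begin{defn}
(Stall) A \emph{stall} is a step $(P_+)$ taken in Case 2 or 3 from a state with $\bar t=0$.
\end{defn}

Since $\bar t=0$ gives $x_+=x_\times$, a stall can only occur in Case 2. It can therefore always be avoided by taking the preferred step $(P_\circ)$.

\section{A simple example}\label{sec:example}

We show that stalls can prevent finite convergence.

\begin{prop}\label{prop:example}
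(An infinite run) Let
\[
A=\begin{pmatrix}0&1&0\\1&-1&0\\3&2&1\\-4&-5&1\end{pmatrix},\qquad L_j=0,\quad U_j=400,\qquad x^0=(-21,-42,-42).
\]
Then $S$ has nonempty interior. Algorithm \ref{alg:ART} may perform $(P_+)$, $(P_\circ)$, $(P_+)$, $(P_+)$ at rows $1,2,3,4$ in every cycle, and then $x_+$ never lies in $S$.
\end{prop}

\begin{proof}
The matrix $A$ maps $(2,1,14)$ to $(1,1,22,1)$, so $S$ has an interior point. Give the halfspace $a_j^Tx\ge0$ the index $j$. Table \ref{tab:run} lists the first cycle, which we now verify.

\begin{table}[h]
\small
\begin{tabular}{|c|c|c|c|c|}
\hline
After row & $W$ & $x_\times$ & $Ax_\times$ & $x_+$\\
\hline
(start) & $\emptyset$ & $(-21,-42,-42)$ & $(-42,21,-189,252)$ & $(-21,-42,-42)$\\
1 & $\{1\}$ & $(-21,0,-42)$ & $(0,-21,-105,42)$ & $(-21,42,-42)$\\
2 & $\{1,2\}$ & $(0,0,-42)$ & $(0,0,-42,-42)$ & $(0,0,-42)$\\
3 & $\{3\}$ & $(9,6,-39)$ & $(6,3,0,-105)$ & $(18,12,-36)$\\
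4 & $\{4\}$ & $(2,-8,-32)$ & $(-8,10,-42,0)$ & $(-14,-28,-28)$\\
\hline
\end{tabular}
\smallskip
\caption{One cycle. In each line, $W$ consists of all halfspaces tight at $x_\times$, so the two readings of $J$ agree.}\label{tab:run}
\end{table}

On arrival at rows $j=1,2,3,4$, the values of $a_j^Tx_+$ are $-42$, $-63$, $-42$, $-168$. They lie in $[-200,0)$, and $a_j^Tx_\times<0$ each time, so Case 2 always applies.

\emph{Row 1.} The inner GI step gives $d=42a_1$. Then $t=400/42$ and $\bar t=1$.

\emph{Row 2.} Since $a_2=(1,0,0)-a_1$, nothing is removed from $W$ and $\sigma=21$. Now $d=(21,42,0)=63a_1+21a_2$. As $a_2^Td=-21<0$, we get $t=\bar t=0$.

\emph{Row 3.} This step is a stall. We have $a_3=(0,0,1)+5a_1+3a_2$, $a_1^Ta_3>0$ and $a_2^Ta_3>0$. So whichever of the halfspaces $1$ and $2$ are kept at the restart are removed with $\sigma=0$, in either order. Then $d=3a_3$, $t=400/42$ and $\bar t=1$.

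\emph{Row 4.} No halfspace is tight at $(18,12,-36)$. We get $d=4a_4$, $t=400/168$ and $\bar t=1$.

The cycle ends with $x_+=\frac23x^0$ and $a_1^Tx_\times<0$. So Case 2 applies at row 1, and $(P_+)$ restarts at $\frac23x^0$ with $W=\emptyset$. Scaling by a factor in $(0,1)$ preserves all the signs and bounds used above, and increases the positive values of $t$. The cycle therefore repeats forever, scaled by $\frac23$ each time, and every $x_+$ violates the next row.
\end{proof}

\begin{rem}
(The gap in \cite{Pan13}) The proof of \cite[Theorem 6.6]{Pan13} infers from the eventual absence of $(P_\times)$ that all later moves of $x_\circ$ are reflections. At row 3 above, $(P_+)$ projects $x_\circ$ onto a line.
\end{rem}

\section{Finite convergence of the extended ART}

We now prove the main result.

\begin{thm}\label{thm:main}
(Finite convergence of Algorithm \ref{alg:ART}) Let $S$ have nonempty interior. A run of Algorithm \ref{alg:ART} reaches $x_+\in S$ in finitely many iterations if and only if it contains only finitely many stalls.
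\end{thm}

\begin{proof}
A run reaches $x_+\in S$ exactly when it performs finitely many steps. So it suffices to rule out a run with infinitely many steps and finitely many stalls.

For fixed $x_\circ$, the length $\|d\|=\dist(x_\circ,F)$ has finitely many possible values, and $(P_\circ)$ increases it. Such a run therefore restarts infinitely often. Let $x_k$, $y_k$, $v_k$, $d_k$, $F_k$ be the values of $x_\circ$, $x_\times$, $x_+$, $d$, $F$ just before the $k$th restart, and let $j_k$ be the row visited then. We have
\[
x_k=y_k-d_k,\qquad x_{k+1}=y_k+\tau_kd_k\quad\text{with }0\le\tau_k\le1.
\]
Since $\|v_k-x_{k+1}\|\le\|d_k\|$, parts (1) and (2) of Proposition \ref{prop:facts} give
\begin{equation}\label{eq:violation}
0<\dist(v_k,S_{j_k})\le\|d_k\|+\|d_{k+1}\|.
\end{equation}

Let $S$ contain the closed ball with center $q$ and radius $\rho>0$. Applying \eqref{eq:state} to the points of this ball gives $d_k^T(q-y_k)\ge\rho\|d_k\|$, so
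\begin{equation}\label{eq:length}
\begin{split}
\|x_k-q\|^2-\|x_{k+1}-q\|^2&=(1-\tau_k^2)\|d_k\|^2+2(1+\tau_k)\,d_k^T(q-y_k)\\
&\ge2\rho\|d_k\|.
\end{split}
\end{equation}
Hence $\sum_k\|d_k\|<\infty$, and $x_k$ and $y_k$ converge to a common limit $\bar x$. Since $y_k\in F_k$, every flat that occurs infinitely often contains $\bar x$. Thus $\bar x\in F_k$ for all large $k$.

For large $k$, the right side of \eqref{eq:violation} is at most $w/2$. The $k$th restart is then in Case 2 or 3, so it is a step $(P_+)$. For large $k$ it is not a stall, so $\tau_k=1$ by Proposition \ref{prop:facts}(3). In other words, $x_{k+1}$ is the reflection of $x_k$ in $F_k$, and $\|x_{k+1}-\bar x\|=\|x_k-\bar x\|$. This distance tends to $0$, so $x_k=\bar x\in F_k$, and hence $d_k=0$, for all large $k$. This contradicts \eqref{eq:violation}.
\end{proof}

Stalls can also be removed by changing \eqref{eq:t}. Each $S_j$ with $j\in J$ has exactly one halfspace that is tight at $x_\times$. The \emph{opposite face rule} omits these halfspaces from \eqref{eq:t}, so that only the opposite faces limit the extrapolation. It agrees with \eqref{eq:t} whenever \eqref{eq:t} gives $t>0$.

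\begin{cor}\label{cor:main}
(Runs without stalls) Let $S$ have nonempty interior. Algorithm \ref{alg:ART} reaches $x_+\in S$ in finitely many iterations, from every starting point, in each of the following settings.
\begin{enumerate}
\item Step $(P_\circ)$ is chosen in Case 2 whenever $\bar t=0$, and all other choices are arbitrary. This includes every run that takes the preferred steps.
\item The opposite face rule is used, and all choices are arbitrary.
\end{enumerate}
\end{cor}

\begin{proof}
In (1) there are no stalls. In (2) we have $t\ge w/\|d\|$, where $w/0=\infty$, so there are no stalls and Proposition \ref{prop:facts}(3) still holds. Apart from $0\le\bar t\le1$, the proof of Theorem \ref{thm:main} uses nothing else about $\bar t$.
\end{proof}

\begin{rem}
(Order of the rows) The contradiction in the proof of Theorem \ref{thm:main} does not involve the order of the rows. The theorem therefore holds for any order that visits every row infinitely often. No compactness is used, so $\mathbb{R}^n$ may be replaced by a real Hilbert space. ART3 is the special case in which every step is a $(P_+)$ with one inner GI step, every restart empties $W$, and $J$ is taken from $W$. It has no stalls, so Herman's theorem is included.
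\end{rem}

For the remaining runs, convergence survives in the limit.

\begin{prop}\label{prop:limit}
(Arbitrary runs) If $S$ has nonempty interior, then $x_+$ converges to a point of $S$ in every run of Algorithm \ref{alg:ART}.
\end{prop}

\begin{proof}
We may assume that there are infinitely many steps. The derivation of \eqref{eq:length} made no assumption on stalls, so $x_k\to\bar x$ and $d_k\to0$. Between restarts $k-1$ and $k$ we have $x_\circ=x_k$ and $\|d\|\le\|d_k\|$. Hence $d\to0$, $x_\circ\to\bar x$ and $x_+\to\bar x$ along the whole run. After each visit to row $j$, either $x_+\in S_j$ or $\dist(x_\circ,S_j)\le\|d\|$. So $\bar x\in S_j$ for every $j$.
\end{proof}

\section{Conclusion}

Finite convergence of the extended ART follows from the estimates \eqref{eq:violation} and \eqref{eq:length} and the finiteness of the set of flats. Repeated stalls are the only obstruction. An implementation can exclude them by choosing $(P_\circ)$ in Case 2 when $\bar t=0$, or by using the opposite face rule.

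\end{document}
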